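# Adaptive Weights for the Conjugate Gradient Method: Acceleration under Inexact Line Search and a Varying Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(\sqrt\kappa\log(1/\varepsilon))$ complexity of the conjugate gradient (CG) method is a theorem about quadratics and exact line search. We show how much of it survives when both hypotheses are relaxed. We give an adaptive weight for the Fletcher–Reeves parameter that uses no constant of the problem and keeps a two-term sufficient descent direction. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\kappa=L/\mu$, and let $A\preceq\nabla^2f\preceq(1+\eta)A+\delta I$ for a fixed matrix $A\succeq0$. With Armijo steps of strong Wolfe accuracy $\sigma\le1/2$, the method needs $O((\sqrt\kappa+\vartheta\kappa)\log(1/\varepsilon))$ iterations from any starting point, where $\vartheta=\min\{1,\sigma+\eta+\sqrt{\delta/L}\}$. For backtracking from a quadratic interpolation step, the bound holds with $\sigma=0$. We also prove a converse for exact line search, an arbitrary initial direction, large $\kappa$ and $\eta\le1$. Every CG formula that depends continuously on the last step and meets two mild conditions needs $\Omega(\sqrt\kappa+\eta\kappa)$ iterations per digit on some function with $\delta=0$. Within this class of formulas, acceleration is therefore possible exactly when $\eta=O(\kappa^{-1/2})$. Optimality in $\sigma$ and $\delta$ is left open.

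**Keywords:** Unconstrained optimization, Conjugate gradient methods, Adaptive weight, Inexact line search, Iteration complexity, Lower bound

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is bounded below and has an $L$-Lipschitz gradient. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A CG method generates

$$x_{k+1}=x_k+t_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

normally with $d_0=-g_0$. The step $t_k>0$ is required to satisfy the Armijo condition

$$f_{k+1}\le f_k+\rho t_kg_k^Td_k,\qquad 0<\rho<1/2,\tag{3}$$

and often also the strong Wolfe condition

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4}$$

The Hestenes–Stiefel (HS) [2] and Fletcher–Reeves (FR) [3] parameters are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Zhang, Zhou and Li [4] obtained descent for every line search by replacing the direction in (2) with

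$$d_k=-g_k+\beta_kP_kd_{k-1}=-l_kg_k+\beta_kd_{k-1},\qquad l_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\tag{5}$$

where $P_k$ is the orthogonal projector onto $g_k^\perp$. Jong, Kim and Ri [1] modified (5) so that $l_k$ stays positive, and used a safeguarded form of $\max\{0,\min\{w_1\beta_k^{HS},w_2\beta_k^{FR}\}\}$. They proved $\liminf\|g_k\|=0$ under Armijo backtracking and asked how the weights should be chosen adaptively.

Global convergence cannot decide this question, since it also holds for $\beta_k=0$. The reason to use CG is that on a quadratic, with exact steps, it needs $O(\sqrt\kappa)$ iterations per digit where steepest descent needs $O(\kappa)$. A good weight should preserve this advantage when the steps are inexact and the function is not quadratic.

The classical results in this direction are local. Restarted CG converges $n$-step quadratically [5], also with increasingly accurate line searches [6]. An inherited initial direction can destroy finite termination [7,8]. An accelerated bound is known for restarted CG inside a region where $f$ is exactly quadratic [9]. Perturbations of linear CG by rounding and by inexact preconditioning are studied in [10,11].

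The global results for (2) are mostly negative. Nemirovski and Yudin [12] and Das Gupta et al. [13] gave strongly convex examples on which classical formulas do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [14] proved an $\Omega(\kappa)$ bound even for exact minimization over the plane of $g_k$ and $d_{k-1}$. The rate $\sqrt\kappa$ can be recovered for all smooth strongly convex functions by leaving the form (2), either by switching to accelerated gradient steps [15] or by storing further vectors and searching over subspaces [14].

Here we keep the form (5) and measure the departure from a quadratic by

$$A\preceq\nabla^2f(x)\preceq(1+\eta)A+\delta I.\tag{6}$$

The matrix $A\succeq0$ and the numbers $\eta,\delta\ge0$ are unknown to the method. We obtain three results.

* For every smooth convex function with a minimizer, Theorem 1 bounds the time our method takes to halve the error in terms of a sum of computable defects.
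* Under (6) and strong convexity, Theorem 2 gives $O(\sqrt\kappa+\vartheta\kappa)$ iterations per digit, where $\vartheta=\min\{1,\sigma+\eta+\sqrt{\delta/L}\}$. There is a corresponding bound without strong convexity. To our knowledge, this is the first global accelerated bound for a method of the form (2) or (5) that allows both line search errors and a varying Hessian.
* Theorem 3 shows that $\sqrt\kappa+\eta\kappa$ cannot be improved by any member of a class of continuous formulas, for $\eta\le1$ and large $\kappa$. The class contains the classical formulas, the weighted hybrids of [1] and our rule. This lower bound uses exact line search and, as in [7,8], an arbitrary initial direction.

Several ingredients have precedents. The vector $d_k/\|g_k\|^2$ is tied to the shortest-residual view of CG [16]. Our test on $g_k^Tg_{k-1}$ is a rescaled, continuous relative of Powell's restart test [17], and identity (15) is in the spirit of Paige's analysis of local orthogonality [18]. The final step of Theorem 1 follows a known halving argument for linear CG; see [19]. Orbits built on roots of unity were used in [20] for the heavy-ball method and in [14] for subspace methods.

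Section 2 states the method. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. THE ADAPTIVE WEIGHTED CG METHOD

We use (5) with $\beta_k=\omega_k\beta_k^{FR}$ and $0\le\omega_k\le1$. Put

$$p_k=\frac{d_k}{\|g_k\|^2},\qquad q_k=\|p_k\|^2,\qquad h_k=t_k\|g_k\|^2,\qquad \sigma_k=g_k^Tp_{k-1}.$$

Then $s_k=h_kp_k$, and $\sigma_k$ is the signed relative error of the line search that produced $x_k$.

Fix $\alpha\in(0,1)$. We allow any line search that satisfies (3) and

$$t_k\ge\frac{\alpha\|g_k\|^2}{L\|d_k\|^2}.\tag{7}$$

Condition (4) with $\sigma\le1-\alpha$ implies (7). The following procedure is another choice.

**Algorithm 1 (Armijo backtracking from an interpolated step)**

Step 1. Take the first $T\in\{1,2,4,\dots\}$ for which
$$\hat c=2T^{-2}\big(f(x_k+Td_k)-f_k-Tg_k^Td_k\big)$$
is positive. Set $\bar t=-g_k^Td_k/\hat c$.

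Step 2. Let $t_k$ be the first of $\bar t,\alpha\bar t,\alpha^2\bar t,\dots$ that satisfies (3).

**Algorithm 2 (Adaptive weighted CG method)**

Step 0. Choose $x_0$, $\rho\in(0,1/2)$ and $d_0$ with $g_0^Td_0=-\|g_0\|^2$. The standard choice is $d_0=-g_0$. Set $\nu=\rho/2$ and $k=0$.

Step 1. Find $t_k$ satisfying (3) and (7). Set $x_{k+1}=x_k+t_kd_k$ and $k:=k+1$. Stop if $g_k=0$.

Step 2. Compute
$$\bar\omega_k=\left(\max\left\{0,\;1-\frac{1-\nu}{\|g_k\|^2\|P_kp_{k-1}\|^2}\right\}\right)^{1/2},\tag{8}$$
with $\bar\omega_k=0$ if $P_kp_{k-1}=0$.

Step 3. If $|\sigma_k|\ge\nu$, set $\chi_k=0$. Otherwise compute
$$\hat L_k=\max_{i<k,\;s_i^Ty_i>0}\frac{\|y_i\|^2}{s_i^Ty_i},\qquad \Gamma_k=\frac{g_k^Tg_{k-1}}{\hat L_kh_{k-1}},\tag{9}$$
and let $\chi_k$ be the point of $[0,1]$ nearest to $2-\max\{\Gamma_k,\,2|\sigma_k|/\nu\}$.

Step 4. Set $\omega_k=\chi_k\bar\omega_k$, compute $d_k$ from (5) with $\beta_k=\omega_k\beta_k^{FR}$, and return to Step 1.

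**Remark 1.** *The factor $\bar\omega_k$ removes a little momentum at every step, which will keep $q_k$ under control. The factor $\chi_k$ equals one unless the last line search was poor or consecutive gradients have become too well aligned. Apart from the usual CG vectors, only the running maximum $\hat L_k$ is stored.*

**Lemma 1.** *For $k\ge1$,*

$$p_k=\omega_kP_kp_{k-1}-\frac{g_k}{\|g_k\|^2}=\omega_kp_{k-1}-l_k\frac{g_k}{\|g_k\|^2},\qquad l_k=1+\omega_k\sigma_k\ge\frac34.\tag{10}$$

*In particular, $g_k^Td_k=-\|g_k\|^2$ and $s_k^Ty_k=(1+\sigma_{k+1})h_k$. Moreover, $\|g_k\|^{-2}\le q_k\le q_{k-1}+\|g_k\|^{-2}$ and*

$$q_k-q_{k-1}\ge\frac{\nu}{2\|g_k\|^2}-2(1-\chi_k)q_{k-1}.\tag{11}$$

**Proof.** Dividing (5) by $\|g_k\|^2$ gives (10). The bound on $l_k$ holds because $\omega_k>0$ forces $|\sigma_k|<\nu<1/4$. By orthogonality,
$$q_k=\omega_k^2\|P_kp_{k-1}\|^2+\|g_k\|^{-2},\qquad \|P_kp_{k-1}\|^2=q_{k-1}-\sigma_k^2\|g_k\|^{-2}.$$
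This gives the two-sided bound on $q_k$, and also (11) when $\chi_k=0$.

If $\chi_k>0$, then (8) and $1-\chi_k^2\le2(1-\chi_k)$ give
$$\omega_k^2\|P_kp_{k-1}\|^2\ge\|P_kp_{k-1}\|^2-(1-\nu)\|g_k\|^{-2}-2(1-\chi_k)q_{k-1}.$$
Since $\nu-\sigma_k^2\ge\nu/2$, (11) follows. ∎

**Lemma 2.** *Algorithm 1 terminates, and its step satisfies (3) and (7).*

**Proof.** Step 1 terminates because $f$ is bounded below. Lipschitz continuity gives $\hat c\le L\|d_k\|^2$, so $\bar t\ge\|g_k\|^2/(L\|d_k\|^2)$. Every step $t\le\|g_k\|^2/(L\|d_k\|^2)$ satisfies (3), because $\rho<1/2$. ∎

**Remark 2.** *As in [1,4], either the method stops or $\liminf\|g_k\|=0$, without convexity. Indeed, (3) gives $\sum h_k<\infty$, and (7) reads $h_k\ge\alpha/(Lq_k)$. If the gradients were bounded away from zero, Lemma 1 would give $q_k=O(k)$, a contradiction.*

## 3. CONVERGENCE ANALYSIS

**Assumption 1.** *The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$.*

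In this section, $C$ denotes constants that depend only on $\rho$ and $\alpha$. For indices with $g_k\ne0$, put

$$e_k=x_k-x^*,\qquad F_k=f_k-f(x^*),\qquad B_k=\max_{i\le k}\frac{\|e_i\|^2}{F_i}.$$

We use the standard facts

$$F_k\le g_k^Te_k,\qquad \|g_k\|^2\le2LF_k,\qquad LB_k\ge2,\qquad \hat L_k\le L.$$

The last of these is cocoercivity. If $f$ is $\mu$-strongly convex, then $B_k\le2/\mu$.

We first bound the length of $p_k$. Define the potential

$$V_k=F_kq_k+\rho\,p_k^Te_k.$$

Let $k_0=0$ if $d_0=-g_0$, and $k_0=\lceil16L\max\{V_0,0\}/\rho\rceil$ otherwise.

**Lemma 3.** *Under Assumption 1, $F_kq_k\le75B_k$ for all $k\ge k_0$.*

**Proof.** We show that, for $k\ge1$,

$$V_k\le\max\{70B_k,\;V_{k-1}-\rho/(16L)\}.\tag{12}$$

Write $g,e,F$ for $g_k,e_k,F_k$, and let $\tilde p=P_kp_{k-1}$. Put
$$p(\omega)=\omega\tilde p-g/\|g\|^2,\qquad V(\omega)=F\|p(\omega)\|^2+\rho\,p(\omega)^Te,$$
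so that $V_k=V(\omega_k)$. Since $1/\|g\|\le\|e\|/F$ and $g^Te\ge0$, we have $V(0)\le B_k$. This settles the case $\omega_k=0$, and it also shows that $V_0\le B_0$ when $d_0=-g_0$.

Let $\omega_k>0$, so that $|\sigma_k|<1/4$ and $\bar\omega_k>0$. The function $V(\cdot)$ is convex and $\omega_k\le\bar\omega_k$. It therefore suffices to bound $V(\bar\omega_k)$.

If $\|\tilde p\|<8\|e\|/F$, then $\|p(\bar\omega_k)\|^2\le65\|e\|^2/F^2$. Hence $V(\bar\omega_k)\le(65+\rho\sqrt{65})B_k\le70B_k$.

Now let $\|\tilde p\|\ge8\|e\|/F$. The Armijo condition says $F_{k-1}-F\ge\rho h_{k-1}$. Together with $e=e_{k-1}+h_{k-1}p_{k-1}$, it gives
$$V^-:=Fq_{k-1}+\rho\,p_{k-1}^Te=V_{k-1}-(F_{k-1}-F-\rho h_{k-1})q_{k-1}\le V_{k-1}.$$
By (8),
$$\|p(\bar\omega_k)\|^2\le q_{k-1}+\frac{\nu}{\|g\|^2},\qquad (1-\bar\omega_k)\|\tilde p\|\le(1-\bar\omega_k^2)\|\tilde p\|\le\frac1{\|g\|^2\|\tilde p\|}.$$
Also $p(\bar\omega_k)=p_{k-1}-(1-\bar\omega_k)\tilde p-(1+\sigma_k)g/\|g\|^2$. Using $g^Te\ge F$ and $\nu=\rho/2$, we obtain
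$$V(\bar\omega_k)-V^-\le\frac1{\|g\|^2}\left(\nu F+\frac{\rho\|e\|}{\|\tilde p\|}-\frac34\rho F\right)\le-\frac{\rho F}{8\|g\|^2}\le-\frac{\rho}{16L}.$$
This proves (12).

Since $B_k$ is nondecreasing, $V_k\le70B_k$ for $k\ge k_0$. For $H=F_kq_k/B_k$, the Cauchy–Schwarz inequality then gives $H-\frac12\sqrt H\le70$. Hence $H\le75$. ∎

Next we bound the total loss of momentum caused by $\chi_k$. For $k\ge1$, define

$$\xi_k=\frac{s_{k-1}^Ty_k-s_k^Ty_{k-1}}{\sqrt{h_{k-1}h_k}},\qquad \Delta_k=\min\{1,\;|\sigma_k|+|\sigma_{k+1}|+|\xi_k|\}.\tag{13}$$

We call $\Delta_k$ the *defect* of iteration $k$. The number $\xi_k$ vanishes for a quadratic, and $\sigma_k$ vanishes for exact line search.

**Lemma 4.** *For all $1\le i\le j$,*
$$\sum_{k=i}^{j}(1-\chi_k)\le2+\frac6\nu\sum_{k=i}^{j}\Delta_k.$$

**Proof.** Put
$$a_k=\frac{\|g_k\|^2}{h_k},\qquad b_k=\frac{\|g_k\|^2}{h_{k-1}},\qquad \gamma_k=\frac{g_k^Tg_{k-1}}{h_{k-1}}.$$
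Whenever $|\sigma_k|<\nu$, (9) and Lemma 1 give

$$a_{k-1}+b_k=\frac{\|y_{k-1}\|^2}{h_{k-1}}+2\gamma_k\le(2+2\Gamma_k)\hat L_k.\tag{14}$$

In particular, $a_{k-1}+b_k\le6\hat L_k$ when $\chi_k>0$.

Taking inner products of (10) with $y_k$ and with $y_{k-1}$ gives
$$l_k\gamma_{k+1}=\omega_ka_k\,p_{k-1}^Ty_k+a_k(\omega_k\sigma_k-\sigma_{k+1}),$$
$$b_k\,p_k^Ty_{k-1}=l_k\gamma_k-(1-\omega_k)b_k.$$
By (13), $a_k\,p_{k-1}^Ty_k-b_k\,p_k^Ty_{k-1}=\sqrt{a_kb_k}\,\xi_k$. Combining the three relations yields the exact identity

$$l_k(\gamma_{k+1}-\omega_k\gamma_k)=-\omega_k(1-\omega_k)b_k+\omega_k\sqrt{a_kb_k}\,\xi_k+a_k(\omega_k\sigma_k-\sigma_{k+1}).\tag{15}$$

Let $G_k$ be the point of $[0,2]$ nearest to $\Gamma_k$ if $|\sigma_k|<\nu$, and let $G_k=0$ otherwise. It suffices to prove

$$1-\chi_k\le G_k-G_{k+1}+\frac6\nu\Delta_k.\tag{16}$$

This is clear if $\Delta_k\ge\nu/2$, so assume $\Delta_k<\nu/2<1/8$. Then $l_k\ge7/8$ and $\chi_k=\min\{1,2-G_k\}$. Consequently
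$$\chi_kG_k\le1,\qquad 1-\chi_k\le(1-\chi_k)G_k.$$

Suppose that $\Gamma:=\Gamma_{k+1}>0$. By (14), $a_k\le2(1+\Gamma)\hat L_{k+1}$. If $\omega_k>0$, then also $b_k\le6\hat L_{k+1}$. Moreover, $\omega_k\gamma_k\le\chi_kG_k\hat L_{k+1}$, because $\hat L_k\le\hat L_{k+1}$. Divide (15) by $l_k\hat L_{k+1}$ and drop the nonpositive first term on the right. This gives
$$\Gamma\le\chi_kG_k+\tfrac87\sqrt{12}\,(1+\Gamma)\Delta_k\le\chi_kG_k+4(1+\Gamma)\Delta_k.$$
Since $\chi_kG_k\le1$ and $4\Delta_k<1/2$, we have $\Gamma\le3$. Hence
$$G_{k+1}\le\chi_kG_k+16\Delta_k.$$
This inequality is trivially true when $\Gamma\le0$. In both cases,
$$1-\chi_k\le(1-\chi_k)G_k\le G_k-G_{k+1}+16\Delta_k,$$
which proves (16). ∎

**Theorem 1.** *Let Assumption 1 hold and let $\{x_k\}$ be generated by Algorithm 2. If $m\ge k_0$ and $F_{m+N}\ge F_m/2>0$, then*

$$N^2\le C\,LB_{m+N}\Big(1+\sum_{k=m+1}^{m+N-1}\Delta_k\Big).\tag{17}$$

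**Proof.** Since $LB_k\ge2$, we may assume $N\ge2$. Let $B=B_{m+N}$ and $I=\{m,\dots,m+N-1\}$, and let $D$ be the sum in (17). Lemma 3 and (3) give

$$\max_{k\in I}q_k\le Q:=\frac{150B}{F_m},\qquad \sum_{k\in I}h_k\le\frac{F_m}{2\rho}.\tag{18}$$

Sum (11) over $I\setminus\{m\}$, and use $q_m\ge\|g_m\|^{-2}$ and Lemma 4. We obtain

$$\frac\nu2\sum_{k\in I}\frac1{\|g_k\|^2}\le Q\Big(5+\frac{12}\nu D\Big).\tag{19}$$

Call $k$ *good* if $\|g_k\|^2\le(6L/\alpha)h_k$. If $\chi_{k+1}>0$, then $k$ is good by (14). If $\chi_{k+1}=0$, then $d_{k+1}=-g_{k+1}$, and $k+1$ is good by (7). So the set $J$ of good indices in $I$ has at least $\lfloor N/2\rfloor$ elements. By the Cauchy–Schwarz inequality, (18) and (19),
$$\lfloor N/2\rfloor^2\le\sum_{k\in J}\|g_k\|^2\sum_{k\in J}\frac1{\|g_k\|^2}\le\frac{6L}{\alpha}\cdot\frac{F_m}{2\rho}\cdot\frac{2Q}{\nu}\Big(5+\frac{12}{\nu}D\Big)\le CLB(1+D).\qquad∎$$

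We now estimate the defects in terms of $f$.

**Assumption 2.** *Condition (6) holds for some $A\succeq0$ and $\eta,\delta\ge0$, in the sense that $f(x)-\frac12x^TAx$ and $\frac12x^T((1+\eta)A+\delta I)x-f(x)$ are convex.*

Every function satisfying Assumption 1 satisfies Assumption 2 with $A=0$, $\eta=0$ and $\delta=L$.

**Lemma 5.** *Let Assumptions 1 and 2 hold, and put $u_k=\eta+\delta h_kq_k$. Then $|\xi_k|\le u_{k-1}+u_k$. If $t_k$ is computed by Algorithm 1, then also*
$$\min\{1,|\sigma_{k+1}|\}\le\frac{u_k}{\alpha(1-2\rho)}.$$

**Proof.** Let $E=\eta A+\delta I$ and $\|s\|_E^2=s^TEs$. From $0\ge f_{k+1}-f_k\ge-h_k+\frac12s_k^TAs_k$ and $\|s_k\|^2=h_k^2q_k$, we get $\|s_k\|_E^2\le2u_kh_k$.

If $f\in C^2$, then $y_k=H_ks_k$, where $H_k$ is an average of Hessians, and $-E\preceq H_k-H_{k-1}\preceq E$. Hence
$$|s_{k-1}^Ty_k-s_k^Ty_{k-1}|\le\|s_{k-1}\|_E\|s_k\|_E.$$
This inequality extends to general $f$ by mollification, with the three points held fixed. Therefore $|\xi_k|\le2\sqrt{u_{k-1}u_k}\le u_{k-1}+u_k$.

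For the second claim, let $\phi(t)=f(x_k+td_k)$, $a=d_k^TAd_k$ and $b=d_k^TEd_k$. Then $\phi''\in[a,a+b]$ almost everywhere, and $\hat c\in[a,a+b]$. Since $t_k\le\bar t=\|g_k\|^2/\hat c$, we have
$$a\bar t\le\|g_k\|^2,\qquad bt_k\le u_k\|g_k\|^2.$$

If $t_k=\bar t$, let $\bar c$ be the mean of $\phi''$ on $[0,t_k]$. Then $|\sigma_{k+1}|=|\bar c-\hat c|\,t_k/\|g_k\|^2\le u_k$.

Otherwise, the step $t_k/\alpha\le\bar t$ violated (3), so
$$2(1-\rho)\|g_k\|^2<(a+b)t_k/\alpha\le(1+u_k/\alpha)\|g_k\|^2.$$
Thus $u_k>\alpha(1-2\rho)$, and the claim holds in this case too. ∎

For $0<\varepsilon<F_0$, let $N(\varepsilon)$ be the number of indices $k$ with $F_k>\varepsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by Algorithm 2. Suppose that one of the following holds:*

* *(a) the steps are computed by Algorithm 1, in which case set $\sigma=0$;*
* *(b) $|\sigma_k|\le\sigma+1/k$ for all $k\ge1$.*

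*Put $\vartheta=\min\{1,\sigma+\eta+\sqrt{\delta/L}\}$, and recall that $k_0=0$ for $d_0=-g_0$.*

*(i) If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then*
$$N(\varepsilon)\le k_0+C\,(\sqrt\kappa+\vartheta\kappa)\,\lceil\log_2(F_0/\varepsilon)\rceil.$$

*(ii) If $\|x-x^*\|\le R$ whenever $f(x)\le f_0$, then*
$$N(\varepsilon)\le k_0+C\left(\sqrt{\frac{LR^2}{\varepsilon}}+\vartheta\,\frac{LR^2}{\varepsilon}\right).$$

**Proof.** Let $m\ge k_0$, $F_{m+N}\ge F_m/2>0$ and $B=B_{m+N}$. We claim that

$$N+1\le C\big(\sqrt{LB}+\vartheta LB\big).\tag{20}$$

Replacing the window by its second half changes $N+1$ by at most a constant factor. We may therefore assume $m\ge N$, so that $\sum_{k=m+1}^{m+N}1/k\le1$. By (18),
$$\sum_{k=m}^{m+N-1}u_k\le\eta N+75\,\delta B/\rho.$$
In both cases (a) and (b), Lemma 5 and Theorem 1 now give
$$N^2\le CLB\big(1+(\sigma+\eta)N+\delta B\big).$$
Hence $N\le C\big(\sqrt{LB}+(\sigma+\eta+\sqrt{\delta/L})LB\big)$. Theorem 1 with $\Delta_k\le1$ also gives $N\le CLB$. Since $LB\ge2$, these two bounds prove (20).

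For each $j\ge0$, the indices $k\ge k_0$ with $2^j\varepsilon<F_k\le2^{j+1}\varepsilon$ form a window to which (20) applies. In case (i), there are at most $\lceil\log_2(F_0/\varepsilon)\rceil$ nonempty windows, and $LB\le2\kappa$ on each. In case (ii), $B\le R^2/(2^j\varepsilon)$ on the $j$th window, and the bounds sum as geometric series. ∎

**Remark 3.** *Theorem 2 has the following consequences.*

* *Since $\vartheta\le1$, the bound is never worse in order than that of steepest descent.*
* *On a strongly convex quadratic, Armijo steps with any errors allowed by (4), $\sigma\le1/2$, need $O(\sqrt\kappa+\sigma\kappa)$ iterations per digit. A tolerance $\sigma=O(\kappa^{-1/2})$ preserves full acceleration. So does the tolerance $|\sigma_k|\le1/k$, which requires no knowledge of $\kappa$.*
* *Let $f$ be a quadratic with Hessian $A\succeq\mu I$ plus a convex function with $\delta$-Lipschitz gradient. With Algorithm 1, the count is $O(\sqrt{\kappa(1+\delta/\mu)})$ per digit. For example, discretize $-\Delta v+\varphi(v)=b$ by finite differences on the unit cube, with Dirichlet conditions and mesh width $1/M$, where $0\le\varphi'\le\delta$. For fixed $\delta$, the method needs $O(M)$ iterations per digit from any starting point, the same order as linear CG.*

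## 4. WORST-CASE EXAMPLES

We now show that the term $\eta\kappa$ cannot be removed by a better formula. Throughout this section the line search is exact, so (2) and (5) coincide. Let $\mathcal F(\mu,L,\eta)$ be the class of functions with $L$-Lipschitz gradient that satisfy Assumption 2 with $\delta=0$ and $A\succeq\mu I$.

The *data* of iteration $k$ consist of:

* the inner products among $g_k,g_{k-1},d_{k-1}$, divided by $\|g_{k-1}\|^2$;
* the ratio $(f_{k-1}-f_k)/\|g_{k-1}\|^2$;
* the numbers $t_{k-1}$ and $\hat L_k$.

**Definition 1.** *Let $0<c\le1$. A formula $\beta_k=\Phi(\text{data})$ is $c$-admissible if $\Phi$ is continuous where $g_k\neq0$, and*

*(A1) $\Phi\ge0$ whenever $g_k^Tg_{k-1}=0$;*

*(A2) $\Phi\le\beta_k^{FR}$ whenever $\|y_{k-1}\|\le c\|g_k\|$.*

*The formula may depend on $\mu$, $L$ and $\eta$.*

Under exact line search, the Dai–Yuan and conjugate descent formulas equal FR. The Polak–Ribière–Polyak, Liu–Storey and Dai–Liao formulas equal HS. All of these are $1$-admissible, as are their max–min hybrids and the rule of Algorithm 2. The weighted hybrid with any $w_1,w_2>0$ is admissible with $c=\min\{1,1/w_1\}$. Its safeguarded version in [1] is also admissible, once $d_k$ is divided by the constant coefficient of $-g_k$. Periodic restarts and discontinuous restart tests are not covered.

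We identify $\mathbb R^2$ with $\mathbb C$. The next lemma supplies the nonquadratic part of the examples.

**Lemma 6.** *Let $n\ge2$ be an integer and $M\in\mathbb C$. Define $\psi(0)=0$ and*
$$\psi(z)=|z|^2\Big(\frac{\operatorname{Re}M}{2}+\frac{\operatorname{Im}M}{n}\sin(n\arg z)\Big),\qquad z\ne0.$$
*Then $\psi\in C^1$, and $\|\nabla^2\psi(z)-(\operatorname{Re}M)I\|\le2n|\operatorname{Im}M|$ for $z\ne0$. If $\arg z\in(2\pi/n)\mathbb Z$, then $\nabla\psi(z)=Mz$ and $\psi(z)=\frac12(\operatorname{Re}M)|z|^2$.*

**Proof.** In the orthonormal polar frame, a function $|z|^2a(\arg z)$ has gradient $|z|(2a,a')$ and Hessian
$$\begin{pmatrix}2a&a'\\a'&2a+a''\end{pmatrix}.$$
Apply this to $a(\varphi)=(\operatorname{Im}M/n)\sin n\varphi$, and bound the norm of the Hessian by its largest absolute row sum. ∎

**Theorem 3.** *Let $\Phi$ be $c$-admissible, $0\le\eta\le1$ and $\kappa=L/\mu\ge10^6/c^2$. There exist $f\in\mathcal F(\mu,L,\eta)$ in at most five variables, a point $x_0$, and a direction $d_0$ with $g_0^Td_0=-\|g_0\|^2$, such that (2) with $\beta_k=\Phi$ and exact line search gives*
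$$F_k=r^{2k}F_0>0\quad(k\ge0),\qquad \frac12\le r<1,\qquad 1-r\le\frac{6500}{\sqrt\kappa+\eta\kappa}.$$

**Proof.** We construct a continuous path of slowly converging orbits with constant $t_k$ and $\beta_k$. We then show that $\Phi$ reproduces one of them.

*Step 1: the path.* Let $S$ be the largest integer with $4^S\le\kappa/320$. Move a pair $(\tau,\omega)$ along three consecutive arcs:

1. $\tau=1$, and $\omega$ increases from $0$ to $1-\eta/80$;
2. $\tau$ increases from $1$ to $S$, with $\omega=1-\eta4^{-\tau}/20$;
3. $\tau=S$, and $\omega$ increases to $1$.

At each point of the path, define $t$, $r\in(0,1)$ and $\beta$ by

$$t=\frac{320\cdot4^{-\tau}}{L},\qquad (1-r)(1-\omega r)=t\mu,\qquad \beta=\omega r^2.\tag{21}$$

The number $r$ is unique and varies continuously, because $t\mu<1$. From $(1-r)^2\le t\mu$ and $320/\kappa\le4^{-\tau}$, we get

$$1-r\le\min\{4^{-\tau},\,9/\sqrt\kappa\}.\tag{22}$$

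On the first two arcs, $1-\omega\ge\eta4^{-\tau}/20$, so $(1-r)(1-\omega)\le t\mu$ gives $(1-r)\eta\kappa\le6400$. On the third arc, $1-r\le4^{-S}<1280/\kappa$. Thus the stated bounds on $r$ hold along the whole path.

*Step 2: the function.* Call $j\in\{1,\dots,S\}$ *active* if $m_j:=1-|j-\tau|>0$. At most two indices are active, and their weights $m_j$ sum to one. For each active $j$, put
$$n_j=2^j,\qquad \theta_j=2\pi/n_j,\qquad \zeta_j=re^{i\theta_j},\qquad M_j=(1-\zeta_j)(1-\beta/\zeta_j)/t.$$
By (21),
$$\operatorname{Re}M_j=\mu+\Lambda_j,\qquad t\Lambda_j=r(1+\omega)(1-\cos\theta_j),\qquad t\operatorname{Im}M_j=-r(1-\omega)\sin\theta_j.$$
Since $8\cdot4^{-j}\le1-\cos\theta_j\le2\pi^24^{-j}$ and $|j-\tau|\le1$, we have
$$t\Lambda_j\ge8r4^{-j},\qquad \Lambda_j\le16\pi^2L/320<L/2.$$

On the first arc, only $j=1$ is active, and $\operatorname{Im}M_1=0$. On the other arcs, $1-\omega\le\eta4^{-j}/5$. So in every case

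$$2n_j|\operatorname{Im}M_j|\le\eta\Lambda_j/3.\tag{23}$$

Indeed, on the last two arcs, $t$ times the left side is at most $4\pi r(1-\omega)\le\frac{4\pi}5r\eta4^{-j}\le\frac83r\eta4^{-j}$.

Let $\psi_j$ be the function of Lemma 6 for $(n_j,M_j)$. Define
$$f(x)=\tfrac12\mu z_0^2+\sum_{j\text{ active}}\psi_j(z_j),\qquad x=(z_0,(z_j)),\quad z_0\in\mathbb R,\ z_j\in\mathbb C.$$
By (23), the Hessian of $\psi_j$ lies between $(\mu+(1-\eta/3)\Lambda_j)I$ and $(\mu+(1+\eta/3)\Lambda_j)I$. The ratio of these bounds is at most $1+\eta$, and the upper bound is at most $L$. Hence $f\in\mathcal F(\mu,L,\eta)$, with minimizer $0$.

*Step 3: the orbit.* Treat the real coordinate as a block with $\theta_0=0$, $\zeta_0=r$ and $M_0=\mu$. By (21), it also satisfies $tM_0=(1-\zeta_0)(1-\beta/\zeta_0)$.

Let the $j$th block of $x_k$ be $\zeta_j^kv_j/|M_j|$, with $v_j>0$ to be chosen, and let $d_k=(x_{k+1}-x_k)/t$. These formulas make sense for all integers $k$. By Lemma 6, the $j$th block of $g_k$ is $M_j$ times that of $x_k$. The definition of $M_j$ then gives
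$$d_k=-g_k+\beta d_{k-1}.$$
Also $F_k=r^{2k}F_0$ and $\beta_k^{FR}=r^2$. The $j$th block of $d_k$ equals that of $-g_k$ divided by $1-\omega re^{-i\theta_j}$. Therefore

$$g_{k+1}^Td_k=-r^{2k+1}\sum_jv_j^2\,\frac{\cos\theta_j-\omega r}{|1-\omega re^{-i\theta_j}|^2},\tag{24}$$

where the sum runs over $j=0$ and the active indices.

Every active $j$ satisfies $\omega r>\cos\theta_j$. On the first arc this is clear, since $\theta_1=\pi$. On the other arcs, (22) gives, for all $j$ with $|j-\tau|\le1$,
$$1-\omega r\le(1-\omega)+(1-r)<2\cdot4^{-\tau}\le8\cdot4^{-j}\le1-\cos\theta_j.$$
We may therefore choose
$$v_0^2=1-\omega r,\qquad v_j^2=m_j\,\frac{|1-\omega re^{-i\theta_j}|^2}{\omega r-\cos\theta_j}.$$
The sum in (24) becomes $1-\sum_jm_j=0$. Since $f$ is strictly convex, $t$ is the exact step at every iteration, and $g_k^Td_k=-\|g_k\|^2$.

*Step 4: matching the formula.* The map $x_k\mapsto x_{k+1}$ is $r$ times an orthogonal map, and the same map advances $g_k$ and $d_k$. Hence the data of the orbit are the same at every iteration $k\ge1$. They vary continuously along the path, because $v_j\to0$ whenever $j$ ceases to be active. So $\Phi-\beta$ is a continuous function on the path.

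At the start of the path, $\beta=0$ and $d_k=-g_k$, so $g_k^Tg_{k-1}=0$. By (A1), $\Phi-\beta\ge0$.

At the end, $\omega=1$ and $\beta=\beta_k^{FR}$. There,
$$\frac{\|y_{k-1}\|}{\|g_k\|}\le\frac{1-r+\theta_S}{r}\le15\cdot2^{-S}\le\frac{540}{\sqrt\kappa}\le c.$$
By (A2), $\Phi-\beta\le0$.

By the intermediate value theorem, $\Phi=\beta$ at some point of the path. Started from the corresponding pair $(x_0,d_0)$, the method follows that orbit for all $k$. ∎

For a formula $\Phi$, define its worst-case number of iterations per digit by
$$W(\Phi)=\sup\;\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}.$$
The supremum is over all dimensions, all $f\in\mathcal F(\mu,L,\eta)$, all $x_0$, and all $d_0$ with $g_0^Td_0=-\|g_0\|^2$.

**Corollary 1.** *For $0\le\eta\le1$, $\kappa\ge10^6/c^2$ and exact line search,*
$$\inf_{\Phi\ c\text{-admissible}}W(\Phi)=\Theta(\sqrt\kappa+\eta\kappa),$$
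*with absolute constants. Algorithm 2 with $\rho=1/4$ attains this order.*

**Proof.** The lower bound follows from Theorem 3 and $\log(1/r)\le2(1-r)$.

For the upper bound, let $a=d_k^TAd_k$. An exact step satisfies
$$f_k-f_{k+1}\ge\tfrac12at_k^2,\qquad \|g_k\|^2\le(1+\eta)at_k.$$
Since $\eta\le1$, it satisfies (3) with $\rho=1/4$. It also satisfies (7) with $\alpha=1/2$. Now apply Theorem 2(i) in case (b), with $\sigma=\delta=0$. ∎

**Remark 4.** *Theorem 3 allows an inherited initial direction, as happens when a method enters a nearly quadratic region from outside. It makes no claim for runs restricted to $d_0=-g_0$. Its functions have Lipschitz gradients, but they need not be twice differentiable at the minimizer. The upper bound of Theorem 2 covers such functions and every initial direction allowed in Step 0.*

## 5. CONCLUSION

We have answered the question of [1] with an adaptive weight that has a complexity guarantee. On smooth strongly convex functions, the resulting two-term method needs $O(\sqrt\kappa+\vartheta\kappa)$ iterations per digit, where $\vartheta$ measures the line search error and the variation of the Hessian. It needs no knowledge of these quantities. For relative Hessian variation $\eta\le1$, large $\kappa$, exact line search and arbitrary initial directions, no admissible formula does better by more than a constant factor.

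We have not proved that the dependence on $\sigma$ or on $\delta$ is optimal. The lower bound also leaves out discontinuous rules and rules that use a longer history. The constants were not optimized, and no numerical experiments are reported.
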